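# A short proof that selecting an optimal ensemble of approximate reducts is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wróblewski proved that choosing an optimal team of classifying agents based on approximate reducts is NP-hard for every confidence threshold $\alpha\in(0,1]$. A shorter proof is given, in which the decision table is defined by one formula and every agent has a single rule. It covers all quality measures and voting methods satisfying his axioms. It uses the two conventions of his proof: attribute sets are nonempty, and rules of support one are ignored when an attribute set is evaluated. The second convention is unnecessary if training and testing tables are separate. The reduction needs only $\lfloor 1/\alpha\rfloor+2$ decision classes.

**Keywords:** rough sets, approximate reduct, voting, NP-hardness.

## 1. Introduction

In rough set theory [5] a set of attributes gives rise to a set of decision rules, and so to a classifier. Wróblewski [8] builds an ensemble from those attribute sets which locally maximize a quality measure, called *approximate reducts*. His main theorem [8, Theorem 3.1] states that selecting the best such ensemble is NP-hard. Related hardness results are known for decision bireducts [7] and their ensembles [6], and covering problems also underlie rule selection [3] and ensemble selection with binary feedback [4]. These works concern other models, and we know of no proof of Wróblewski's theorem besides his own.

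That proof encodes each of the $m$ elements of a covering problem by a pair of objects with its own decision class. It appends $2m^2$ objects with cyclically assigned decisions, assumes that $m$ is large relative to $1/\alpha$, estimates the confidence of the unwanted rules, and follows how rules split as attributes are added.

The plan of our proof is taken from [8]: one attribute stands for one set, the threshold $\alpha$ removes unwanted rules, and adding attributes intersects the recognized sets. The table is different. Each element is represented by one object, and all these objects have the same decision. An attribute set $R$ then has only one rule that matters: *if all attributes of $R$ are $0$, the decision is $0$*. The pairs, the quadratic padding and the assumption on $m$ disappear, and the only calculation left is $1/k<\alpha$.

Section 2 recalls the definitions and Section 3 contains the whole proof. Section 4, which the proof does not use, discusses the two conventions.

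## 2. Approximate reducts

Let $\mathbb A=(U,A\cup\{d\})$ be a decision table with objects $U$, attributes $A$ and decision $d$. A set $R\subseteq A$ partitions $U$ into *indiscernibility classes*, on each of which all attributes of $R$ are constant. A class $K$ yields a rule that assigns the most frequent decision in $K$ to every object with the same values on $R$. The *support* of the rule is $|K|$, and its *confidence* is the fraction of $K$ having that decision.

Fix $\alpha\in(0,1]$, and let $Rul_{R,\alpha}$ be the set of those rules whose confidence is at least $\alpha$. A set of rules *recognizes* the objects that match one of its rules, and *abstains* on the others.

As in the proof in [8], the table $\mathbb A$ serves for both training and testing, and two conventions apply.

- **(C1)** Only nonempty attribute sets are considered.
- **(C2)** The quality of $R$ is computed from $Rul_{R,\alpha}$ with the rules of support one left out. We call this smaller rule set the *evaluated classifier* of $R$.

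In [8], (C1) is tacit and (C2) is invoked within the proof. Section 4 shows that neither can simply be deleted.

**Definition 2.1.** A **quality measure** $Q$ assigns to each $R$ a real number determined by its evaluated classifier and the table, subject to the following monotonicity. If the evaluated classifiers of $R$ and $R'$ make no errors, and the second recognizes every object that the first does, then $Q(R)\le Q(R')$.

**Definition 2.2.** A set $R$ is an **approximate reduct** if $Q(R')<Q(R)$ for every nonempty $R'\subsetneq R$, and $Q(R'')\le Q(R)$ for every $R''\supsetneq R$. Its **classifying agent** answers according to $Rul_{R,\alpha}$.

Agents in [8] also store an ordering of the objects, for optional post-processing. It plays no part in the hardness proof there or here.

## 3. Optimal set of classifying agents

A *team* $T$ is a set of agents whose answers are combined by a voting method $\Phi$. If all members abstain, so does the team. If some member answers $v$ and every other member answers $v$ or abstains, the team answers $v$. Otherwise $\Phi$ is arbitrary.

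Let $P(T)$ and $N(T)$ be the sets of objects that $T$ classifies correctly and incorrectly. A **team quality function** $S$ is any function such that, whenever $N(T_1)=N(T_2)$,

$$P(T_1)\supsetneq P(T_2)\ \Longrightarrow\ S(T_1)>S(T_2), \tag{1}$$

$$P(T_1)=P(T_2)\ \Longrightarrow\ \bigl(S(T_1)<S(T_2)\iff |T_1|>|T_2|\bigr). \tag{2}$$

The corresponding conditions in [8] can also be read as comparing cardinalities. That reading demands more of $S$, so it is covered too. A team is *$S$-optimal* if it maximizes $S$.

**Theorem 3.1.** *Fix any $\alpha\in(0,1]$, quality measure $Q$, team quality function $S$ and voting method $\Phi$. Under (C1) and (C2), finding an $S$-optimal team of agents based on approximate reducts is NP-hard. This holds even for tables with $\lfloor1/\alpha\rfloor+2$ decision classes, and even if all approximate reducts are listed in the input.*

**Proof:**
We reduce from SET COVER, which is NP-hard [1, 2]: given nonempty sets $C_1,\dots,C_n$ with union $X=\{1,\dots,m\}$, find a smallest subfamily with union $X$. Adding one new element to all the sets does not change the covers. We may therefore assume that $1\in C_i$ and $|C_i|\ge2$ for all $i$.

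Let $k=\lfloor1/\alpha\rfloor+1$, so that $1/k<\alpha$. Define a table with attributes $a_1,\dots,a_n$ by

$$U=X\times\{0,\dots,k\},\qquad d(j,c)=c,\qquad a_i(j,c)=\begin{cases}0&\text{if } c=0 \text{ and } j\in C_i,\\ j&\text{otherwise.}\end{cases}$$

It is built in polynomial time (Table 1 shows an example). Call $\{j\}\times\{0,\dots,k\}$ *block $j$*, and call $(j,1),\dots,(j,k)$ its *dummies*. The decisions within a block are distinct, and its dummies agree on all attributes.

| object | (1,0) | (1,1) | (1,2) | (2,0) | (2,1) | (2,2) | (3,0) | (3,1) | (3,2) |
|---|---|---|---|---|---|---|---|---|---|
| $a_1$ | **0** | 1 | 1 | **0** | 2 | 2 | 3 | 3 | 3 |
| $a_2$ | **0** | 1 | 1 | 2 | 2 | 2 | **0** | 3 | 3 |
| $d$ | 0 | 1 | 2 | 0 | 1 | 2 | 0 | 1 | 2 |

Table 1. The table for $C_1=\{1,2\}$, $C_2=\{1,3\}$ and $k=2$, with objects as columns.

*Rules.* Let $R$ be nonempty and put $C_R=\bigcap_{a_i\in R}C_i$. The objects on which all attributes of $R$ vanish form the class $C_R\times\{0\}$. Its rule

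$$z_R:\quad \bigwedge_{a\in R}(a=0)\ \Rightarrow\ d=0$$

makes no errors. On any other class some attribute has a value $j\ne0$, so that class lies in block $j$. If it contains the dummies, its confidence is at most $1/k<\alpha$. If not, it is $\{(j,0)\}$ and has support one. The latter case is impossible for $|R|=1$, since an attribute with value $j$ on $(j,0)$ has value $j$ on the whole block.

Thus $Rul_{R,\alpha}$ consists of $z_R$ and rules of support one, and for $R=\{a_i\}$ it consists of $z_R$ alone.

*Reducts.* By (C2), the evaluated classifier of $R$ makes no errors and recognizes nothing outside $C_R\times\{0\}$. That of $\{a_i\}$ recognizes all of $C_i\times\{0\}$, because $|C_i|\ge2$. Monotonicity gives

$$Q(R)\le Q(\{a_i\})\qquad\text{whenever } a_i\in R. \tag{3}$$

By (3) and (C1), every singleton is an approximate reduct, and no larger set is one.

*Teams.* A team $T$ is therefore a set of indices $i$. Agent $i$ correctly answers $0$ on $C_i\times\{0\}$ and abstains elsewhere, so for every $\Phi$,

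$$N(T)=\emptyset,\qquad P(T)=\Bigl(\bigcup_{i\in T}C_i\Bigr)\times\{0\}.$$

By (1), every cover beats every non-cover. By (2), of two covers of different sizes the smaller is better. An $S$-optimal team is thus a minimum cover of $X$. □

## 4. Remarks on the conventions

**Separate training and testing tables.** The definitions in [8] allow rules to be learned on one table and evaluated on another. In that model the theorem holds without (C2). Train on block 1 and test on the remaining blocks. The training table has two indiscernibility classes, the all-zero object $(1,0)$ and the dummies, so $Rul_{R,\alpha}=\{z_R\}$ for every nonempty $R$. On the testing table this rule recognizes exactly $(C_R\setminus\{1\})\times\{0\}$, without errors. This gives (3), and the rest of the proof applies to the sets $C_i\setminus\{1\}$, which have the same covers.

**With a single table, (C2) cannot be deleted.** Take $\alpha=1$, keep all rules, and let $Q(R)$ count the correctly classified objects. The rules of $R$ make no errors, and the set they recognize grows with $R$. The approximate reducts are then the minimal nonempty sets that recognize as much as $A$ does, and one of them is found by deleting attributes one at a time. All agents give the same answers, so any single agent is optimal (or the empty team, if nothing is recognized). The problem is then solvable in polynomial time.

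**The empty set.** If $R=\emptyset$ is admitted and $Q$ is constant, then $\emptyset$ is the only approximate reduct and there are just two teams to compare. So (C1) cannot be deleted either. It can be replaced by the assumption that $Q$ strictly prefers an error-free classifier recognizing something to one recognizing nothing. Indeed, in our table the only rule of $\emptyset$ has confidence $1/(k+1)<\alpha$. Hence $Q(\emptyset)<Q(\{a_i\})$, and the approximate reducts are again the singletons.

**The predictive measure.** The measure of [8, Definition 2.3] is the geometric mean of the accuracies on the decision classes, multiplied by

$$1-\prod_{r\in Rul_{R,\alpha}}\Bigl(1-\frac{n(r)-1}{|U|-1}\Bigr),$$

where $n(r)$ is the number of objects that $r$ classifies correctly. We take the accuracy to be $1$ on a class with no recognized objects; the table in [8] also has such classes. Rules of support one do not affect the product, so on our table $Q(R)=(|C_R|-1)/(|U|-1)$. Inequality (3) holds directly, and the theorem applies to this measure as well.

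## 5. Conclusions

Under the conventions of the original proof, Wróblewski's theorem follows from a table in which each agent is one rule and a larger attribute set is evaluated, at best, as the conjunction of such rules. For fixed $\alpha$ this table has $O(m)$ objects and a constant number of decision classes, against $2m(m+1)$ objects and $m$ classes in [8]. The only outside result used is the NP-hardness of SET COVER.
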